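\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsthm,amsmath}

\newcommand{\av}{\mathbf{a}}
\newcommand{\Fac}{\mathcal{F}}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{mechanism}{Mechanism}

\begin{document}

\title{Small Coalitions in the Obnoxious Facility Location Game with Dichotomous Preferences}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a game in which each of $n$ agents has a public location on a path or cycle, privately dislikes some of $k$ facilities, and wants the nearest disliked facility to be far away. Li, Plaxton, and Sinha showed that a strategyproof mechanism can maximize the minimum welfare exactly, and that the best approximation ratio of a weakly group-strategyproof mechanism lies between $\Omega(\sqrt n)$ and $O(n)$. Their lower bound uses about $n/2$ liars. We show that two liars already cause large losses. For deterministic mechanisms under which no coalition of at most two agents can make all of its members better off, we prove lower bounds of $\Omega(\sqrt{\log n/\log\log n})$ with two facilities, $\Omega(\sqrt n)$ with $\sqrt n$ facilities, and $\Omega(n)$ with exponentially many facilities. The last bound is matched by a mechanism that ignores the reports. For coalitions of up to $c\ge2$ agents we prove a lower bound of $\Omega(\min(n,c\log k))$, which for $c=n$ closes the gap above for every $k\ge2$, and we give an $O(\sqrt{cn})$-approximate mechanism for two facilities on a path. For the utilitarian objective on a path with $k\ge2$, we show that the known ratio of $2$ for deterministic strongly group-strategyproof mechanisms is optimal, even if only pairs collude.
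\end{abstract}

\section{Introduction}

The dichotomous obnoxious facility location game was introduced by Li, Plaxton, and Sinha~\cite{LPS}. A planner has to build $k$ distinct facilities among $n$ agents whose locations are known. Each agent objects to some of the facilities, and only the agent knows which. The welfare of an agent is its distance to the nearest facility to which it objects. A mechanism collects the reported objections and chooses the facility locations. Under the egalitarian objective it aims to maximize the minimum welfare, and under the utilitarian objective it aims to maximize the total welfare.

A mechanism is strategyproof (SP) if no single agent gains by lying. It is weakly group-strategyproof (WGSP) if no coalition can lie so that all of its members gain. It is strongly group-strategyproof (SGSP) if no coalition can lie so that one member gains and none loses.

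For the egalitarian objective on a path or cycle, Li et al.\ found a sharp contrast between the first two notions. There is an optimal SP mechanism for every $k$, while every WGSP mechanism for two facilities has approximation ratio $\Omega(\sqrt n)$. They obtained ratio $O(n)$ by ignoring the reports, and asked whether the gap can be narrowed.

The coalition in their lower bound contains about half of the agents, and its members submit a carefully interleaved pattern of lies. A planner may reasonably regard such a conspiracy as unlikely, and ask only for protection against small groups. The most natural threat is an exchange of favors: two agents each object to a facility that only the other one dislikes. Since guarding against one liar costs nothing, one might hope that guarding against two costs a constant factor. We show that this hope fails already for two facilities. With enough facilities, guarding against pairs is asymptotically as costly as ignoring the reports altogether.

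\subsection{Our contributions}

All mechanisms in this paper are deterministic. We call a mechanism $c$-WGSP (resp., $c$-SGSP) if it satisfies the WGSP (resp., SGSP) condition for coalitions of at most $c$ agents.

Our main results, in Section~\ref{sec:egal}, concern the egalitarian objective. Let $k\ge2$ and $2\le c\le n$. We prove that, on a path or cycle, the approximation ratio of every $c$-WGSP mechanism satisfies each of the lower bounds
\[
\Omega\bigl(\min(n,\,c\log k)\bigr),\qquad
\Omega\bigl(\min(ck,\sqrt{cn})\bigr),\qquad
\Omega\Bigl(\sqrt{\log n/\log\log n}\Bigr).
\]
The first bound (Theorem~\ref{thm:halving}) shows that the optimal ratio against pairs is $\Theta(n)$ when $k$ is exponential in $n$. With $c=n$, it shows that the optimal WGSP ratio is $\Theta(n)$ for every $k\ge2$, which answers the question of Li et al. The second bound (Theorem~\ref{thm:poly}) gives $\Omega(\sqrt n)$ with two liars and only $\sqrt n$ facilities. The third (Theorem~\ref{thm:two}) excludes a constant ratio with two liars and two facilities.

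The first proof is a knockout tournament among the agents. The other two rest on a counting argument. A mechanism can defeat a given pair by adjusting the point at which a facility relocates, so that two facilities do not relocate together. In our constructions, strategyproofness makes each such adjustment permanent, and the approximation guarantee leaves room for only a limited number of them.

The number of facilities does matter: for two facilities on a path, we give a $c$-WGSP mechanism with ratio $O(\sqrt{cn})$ (Theorem~\ref{thm:upper}). Table~\ref{tab} lists representative cases.

In Section~\ref{sec:eff}, we treat the utilitarian objective on a path. For $k\ge2$, Li et al.\ gave a $2$-approximate SGSP mechanism and asked whether the ratio can be improved. A short argument shows that it cannot, even by a $2$-SGSP mechanism.

\begin{table}[ht]
\centering
\caption{Egalitarian approximation ratios of deterministic $c$-WGSP mechanisms. The $O(\sqrt n)$ bound is for the path. All other entries hold for the path and the cycle. The nontrivial entries without a citation are proved here.}
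\label{tab}
\vspace{3pt}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|l|c|c|}
\hline
Coalitions & Facilities & Lower bound & Upper bound\\
\hline
$c=1$ (SP) & any $k$ & $1$ & $1$ \cite{LPS}\\
\hline
$c=2$ & $k=2$ & $\Omega(\sqrt{\log n/\log\log n})$ & $O(\sqrt n)$\\
$c=2$ & $k\ge\sqrt n$ & $\Omega(\sqrt n)$ & $O(n)$ \cite{LPS}\\
$c=2$ & $k=2^{\Omega(n)}$ & $\Omega(n)$ & $O(n)$ \cite{LPS}\\
\hline
$c=n$ (WGSP) & $k\ge2$ & $\Omega(n)$ & $O(n)$ \cite{LPS}\\
\hline
\end{tabular}
\end{table}

\subsection{Related work}

Approximate mechanism design for facility location goes back to Procaccia and Tennenholtz~\cite{PT}, and its obnoxious version to Cheng et al.~\cite{CYZ}. Models with public locations and private preferences over several facilities were studied by Serafino and Ventre~\cite{SV} and by Anastasiadis and Deligkas~\cite{AD}. Recent work on two obnoxious facilities with optional preferences~\cite{HLF,KV} takes the locations to be private and the welfare to be a sum of distances, so its bounds do not apply here.

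The closest work is that of Li et al.~\cite{LPS}, and we know of no later published improvement of their bounds. We borrow two ideas from them. Their $\Omega(\sqrt n)$ construction has agents on each side who dislike the facility built on the other side, and Sections~\ref{sec:poly} and~\ref{sec:two} start from the same arrangement. Their $5/3$ lower bound for one facility lets indifferent agents collude with an agent at an endpoint, and Section~\ref{sec:eff} applies this idea to two facilities. The device in Section~\ref{sec:many} of splitting a set and letting an opponent choose the surviving half is familiar from combinatorial games such as Spencer's tenure game~\cite{Spencer}.

Manipulation by pairs and by small groups has been studied in social choice by Serizawa~\cite{Serizawa} and by Barber\`a et al.~\cite{BBM}. The latter give conditions on a preference domain under which SP implies group-strategyproofness. By the results of Li et al., this implication fails in the present game. Gruszecki and Anshelevich~\cite{GA} limit the number of strategic agents in a facility location game, and analyze the resulting equilibria.

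\section{Preliminaries}

The agents and facilities are located on a path (an interval) or on a cycle (a circle, with distance measured along the shorter arc). Let $\Delta$ denote the distance, and let $\Fac=\{F_1,\dots,F_k\}$ be the set of facilities. Agent $i$ has a public location $x_i$ and a private \emph{type} $a_i\subseteq\Fac$, the set of facilities that it dislikes. We call $\av=(a_1,\dots,a_n)$ a \emph{profile}, and we call $i$ a \emph{hater} of $F$ if $F\in a_i$.

A solution builds each $F_j$ at a point $y_j$, and several facilities may share a point. The welfare of agent $i$ is $\min_{F_j\in a_i}\Delta(x_i,y_j)$. As in~\cite{LPS}, if $a_i$ is empty then the welfare is the largest distance from $x_i$ to a point of the space.

A mechanism for $n$ agents and $k$ facilities maps the locations and the reported profile to a solution. It is \emph{$\alpha$-egalitarian} (resp., \emph{$\alpha$-efficient}) if, on every truthful input, the minimum (resp., total) welfare of its solution is at least $1/\alpha$ times the optimum. Here $\alpha\ge1$.

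\begin{definition}
A mechanism is \emph{$c$-WGSP} if there are no locations, true profile, and non-empty coalition $C$ of at most $c$ agents such that some joint report of $C$ gives every member higher welfare than truthful reporting does, while the agents outside $C$ report truthfully. It is \emph{$c$-SGSP} if no such joint report gives some member higher welfare and no member lower welfare.
\end{definition}

As in~\cite{LPS}, some members of a coalition may report truthfully. Thus $1$-WGSP means SP, $n$-WGSP means WGSP, and $n$-SGSP means SGSP. We write $[m]$ for $\{1,\dots,m\}$. Asymptotic notation hides only absolute constants.

\section{Crossing Thresholds}

Before turning to mechanisms, we isolate the counting argument used in Theorems~\ref{thm:poly} and~\ref{thm:two}. Informally, two families of monotone thresholds cross each other, and every crossing forces one of the two thresholds to advance.

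Let $W$ be a positive integer and let $m=2W-1$. Let $\sigma_1,\dots,\sigma_m$ be nonnegative integers with $\sigma_p+W\le\sigma_{p+1}$, and let $T=\sigma_m+W$. For $p\in[m]$, let $P_p(s,t)$ be a statement defined for the integers $s\in[\sigma_p,\sigma_p+W]$ and $t\in[0,T]$. For $q\in[m]$, let $Q_q(s,t)$ be a statement defined for the integers $s\in[0,T]$ and $t\in[\sigma_q,\sigma_q+W]$.

\begin{lemma}\label{lem:cross}
The following conditions, each taken over all indices for which its statements are defined, cannot all hold.
\begin{enumerate}
\item[(a)] $P_p(\sigma_p,0)$ and $Q_q(0,\sigma_q)$ are true.
\item[(b)] $P_p(s,t)$ implies $P_p(s,t+1)$, and $Q_q(s,t)$ implies $Q_q(s+1,t)$.
\item[(c)] $P_p(s,t)$ and $Q_q(s,t)$ together imply $P_p(s+1,t+1)$ or $Q_q(s+1,t+1)$.
\item[(d)] $P_p(\sigma_p+W,t)$ and $Q_q(s,\sigma_q+W)$ are false.
\end{enumerate}
\end{lemma}
\begin{proof}
Assume that they all hold. Let $f_p(t)$ be the largest $s$ for which $P_p(s,t)$ is true, and let $g_q(s)$ be the largest $t$ for which $Q_q(s,t)$ is true. By (a) and (b), these functions are well defined and nondecreasing. By (d), each of them takes at most $W$ values.

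Fix $p$ and $q$, and let $s=f_p(\sigma_q)$ and $t=g_q(\sigma_p)$. Then $\sigma_p\le s<\sigma_p+W$ and $\sigma_q\le t<\sigma_q+W$. By (b), both $P_p(s,t)$ and $Q_q(s,t)$ are true. By (c) and (b),
\[
f_p(\sigma_q+W)>f_p(\sigma_q)\qquad\text{or}\qquad g_q(\sigma_p+W)>g_q(\sigma_p).
\]
The intervals $[\sigma_q,\sigma_q+W]$ have disjoint interiors. Hence, for each $p$, the first inequality holds for at most $W-1$ values of $q$. Likewise, for each $q$, the second holds for at most $W-1$ values of $p$. Thus $m^2\le 2m(W-1)=m(m-1)$, a contradiction.
\end{proof}

\section{Efficient Mechanisms}\label{sec:eff}

On a path, building every facility at the endpoint with the larger total distance to the agents is SGSP and $2$-efficient~\cite{LPS}. The next theorem shows that no smaller constant is possible for $k\ge2$.

\begin{theorem}\label{thm:eff}
Let $k\ge2$, let $n\ge4$ be even, and let $M$ be a $2$-SGSP $\alpha$-efficient mechanism for $n$ agents and $k$ facilities on a path. Then $\alpha\ge2-4/n$.
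\end{theorem}
\begin{proof}
Let the path be $[0,1]$, write $n=2h+4$, and place $h+2$ agents at each endpoint. At each endpoint, fix one agent of type $\{F_1\}$ and one of type $\{F_2\}$. Call these four agents sentinels. Any change of $(y_1,y_2)$ benefits some sentinel.

Consider any profile of the other agents in which some agent $i$ has type $\emptyset$. If another report of $i$ changed $(y_1,y_2)$, then $i$ and a sentinel would violate the $2$-SGSP property. Changing the types from $\emptyset$ one at a time, we find that $(y_1,y_2)$ is the same for all profiles of the other agents.

Assume without loss of generality that $y_1\le y_2$. Give type $\{F_1\}$ to the other $h$ agents at $0$, and type $\{F_2\}$ to the other $h$ agents at $1$. The total welfare is $2+h(y_1+1-y_2)\le h+2$. Building $F_1$ at $1$ and $F_2$ at $0$ gives $2h+2$. Hence $\alpha\ge(2h+2)/(h+2)=2-4/n$.
\end{proof}

\section{Egalitarian Mechanisms}\label{sec:egal}

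Under the weak notion every member of a coalition must gain, so indifferent agents are of no use. We begin with the setting shared by our three lower bounds. Let $k\ge2$ and $2\le c\le n$, and let $M$ be a $c$-WGSP $\alpha$-egalitarian mechanism for $n$ agents and $k$ facilities.

Scale the path to $[0,n-1]$, or the cycle to circumference $n$, and place one agent at each integer point. We identify an agent with its location. Let $\av^0$ be the profile in which every agent has type $\Fac$, and let
\[
R=\lfloor(n-1)/6\rfloor,\qquad \kappa=\lceil 2k/3\rceil\ge2.
\]
Our lower bounds are trivial for bounded $n$, so we assume that $R\ge14$.

We say that a set $S$ of facilities \emph{avoids} an interval $J$ at a profile $\av$ if, on input $\av$, mechanism $M$ builds no facility of $S$ in $J$. At $\av^0$, one of the intervals $(0,2R)$, $(2R,4R)$, $(4R,6R)$ receives at most $k/3$ facilities. Shift the coordinates so that this interval is $(-R,R)$. Then there is a set $G_0$ of $\kappa$ facilities that avoids $(-R,R)$ at $\av^0$.

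An interval $(x-r,x+r)$ contained in $[-R,R]$ is the open ball of radius $r$ about $x$, on the cycle as well as on the path. We can therefore treat the two spaces together.

\begin{lemma}\label{lem:transfer}
Let profiles $\av$ and $\av'$ agree outside a set $C$ of agents, where $1\le|C|\le c$. For each $x\in C$, suppose that $a'_x$ is non-empty and avoids, at $\av$, an open interval $J_x\subseteq[-R,R]$ centered at $x$. Then for some $x\in C$, the set $a'_x$ avoids $J_x$ at $\av'$.
\end{lemma}
\begin{proof}
Suppose not, and let $\av'$ be the true profile. Under truthful reporting, the welfare of each $x\in C$ is less than the radius of $J_x$. If $C$ reports as in $\av$, it is at least this radius. Hence $M$ is not $c$-WGSP, a contradiction.
\end{proof}

The approximation guarantee refers only to the worst-off agent. By itself, it says little about a facility $F$ when some other facility has no good location. The next lemma shows that incentives constrain $F$ even then.

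\begin{lemma}\label{lem:local}
Let $L$ be a positive integer with $7L\le R$, let $-L\le u<v\le L$, and let $\rho>0$. Consider a profile with non-empty types in which every agent outside $(-L,L)$ is a hater of $F$. Suppose that every point outside $(u,v)$ is within distance $\rho$ of a hater of $F$, and that some point is at distance more than $\alpha\rho$ from all haters of $F$. Then $M$ builds $F$ in $(u,v)$.
\end{lemma}
\begin{proof}
Suppose not. The intervals $(-6L-v,v)$ and $(u,6L-u)$ lie in $[-R,R]$ and have intersection $(u,v)$, so $\{F\}$ avoids one of them. By symmetry, assume that it avoids $(u,6L-u)$.

Change the types of the agents $x=3L,3L-1,\dots,L+1$ to $\{F\}$, one at a time and in this order. The interval $(u,2x-u)$ is centered at $x$ and shrinks as $x$ decreases. By Lemma~\ref{lem:transfer} with $C=\{x\}$ and induction, $\{F\}$ avoids this interval after the type of $x$ is changed. So $F$ is built outside $(u,v)$ at the final profile. Its haters have not changed, and hence the minimum welfare is at most $\rho$.

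Let $r$ be the largest distance from a point to its nearest hater of $F$. Then $\alpha\rho<r\le L$. At the final profile, build $F$ at a point attaining $r$, and build all other facilities at $2L+\frac12$, which is at distance more than $L$ from all of their haters. This gives minimum welfare at least $r>\alpha\rho$, a contradiction.
\end{proof}

\subsection{Many facilities}\label{sec:many}

The idea is simplest for $c=2$. Two agents divide a set of distant facilities between them, each disliking one half. By Lemma~\ref{lem:transfer}, one of the halves stays distant. Its owner then divides that half with a new agent, and so on. In the end a long stretch of agents contains at most one hater of each facility, and yet some facility is still built outside the stretch.

\begin{theorem}\label{thm:halving}
Let $k\ge2$ and $2\le c\le n$. Every $c$-WGSP $\alpha$-egalitarian mechanism for $n$ agents and $k$ facilities on a path or cycle has $\alpha=\Omega(\min(n,c\log k))$.
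\end{theorem}
\begin{proof}
Let
\[
b=\min(\lfloor c/2\rfloor,\lfloor R/6\rfloor),\qquad
h=\min\bigl(1+\lfloor\log_2\kappa\rfloor,\lfloor R/(3b)\rfloor\bigr).
\]
Then $h\ge2$ and $bh=\Omega(\min(n,c\log k))$. For $s\in[h]$, let block $s$ consist of the agents $(s-1)b+1,\dots,sb$.

Claim: For each $s\in[h]$, there is a profile with the following properties.
\begin{enumerate}
\item The agents outside blocks $1,\dots,s$ have type $\Fac$. The agents in each of these $s$ blocks share a non-empty type, and the $s$ types are pairwise disjoint.
\item There are a block $p\le s$ and an agent $z$ in block $p$ such that the type $G$ of block $p$ has at least $2^{h-s}$ elements and avoids the open interval $J$ with center $z$ and radius $R-(p+s)b$. Moreover, $J\subseteq[-R,R]$.
\end{enumerate}

Proof: For $s=1$, start from $\av^0$ and give type $G_0$ to block $1$. Apply Lemma~\ref{lem:transfer} to this block, with intervals of radius $R-2b$.

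Now take a profile for some $s<h$. Partition $G$ into sets $G'$ and $G''$, each with at least $2^{h-s-1}$ elements. Give type $G'$ to block $p$ and type $G''$ to block $s+1$. Property~1 holds for $s+1$.

For $x$ in block $p$, let $J_x$ have center $x$ and radius $R-(p+s+1)b$. For $x$ in block $s+1$, let $J_x$ have center $x$ and radius $R-(2s+2)b$. We have $|x-z|\le b$ in the first case and $|x-z|\le(s+2-p)b$ in the second, so $J_x\subseteq J$ in both. The two blocks contain $2b\le c$ agents. By Lemma~\ref{lem:transfer}, the new type of one of these agents $x$ avoids $J_x$ at the new profile. This agent and its block satisfy Property~2 for $s+1$. This proves the claim.

Consider the profile for $s=h$. The radius of $J$ is at least $R-2hb\ge hb$, so $J$ contains $(0,hb+1)$. Hence some facility is built outside $(0,hb+1)$, and so within distance $1/2$ of an agent of type $\Fac$. The minimum welfare is therefore at most $1/2$.

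On the other hand, each facility is disliked by at most one of the $h$ blocks, so there are $\lfloor h/2\rfloor$ consecutive blocks that contain none of its haters. Building each facility at the middle of such a run gives minimum welfare at least $(b\lfloor h/2\rfloor+1)/2$. Thus $\alpha\ge b\lfloor h/2\rfloor+1$.
\end{proof}

For every $k$, Li et al.~\cite{LPS} give SGSP mechanisms that ignore the reports and are $2(n+1)$-egalitarian on a path and $n$-egalitarian on a cycle. We obtain the following tight bounds.

\begin{corollary}
On a path or cycle, the optimal egalitarian ratio of a $c$-WGSP mechanism is $\Theta(n)$ whenever $c,k\ge2$ and $c\log k=\Omega(n)$. In particular, this holds for $2$-WGSP mechanisms with $k=2^{\Omega(n)}$, and for WGSP mechanisms with any $k\ge2$.
\end{corollary}

\subsection{Polynomially many facilities}\label{sec:poly}

The tournament discards half of the remaining facilities in every round. We now use Lemma~\ref{lem:cross} to compare each of $m$ facilities with each of $m$ others, discarding none. In the range $k\le\sqrt{n/c}$, this replaces $\log k$ by $k$.

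\begin{theorem}\label{thm:poly}
Let $k\ge2$ and $2\le c\le n$. Every $c$-WGSP $\alpha$-egalitarian mechanism for $n$ agents and $k$ facilities on a path or cycle has $\alpha=\Omega(\min(ck,\sqrt{cn}))$.
\end{theorem}
\begin{proof}
Let
\[
b=\min(\lfloor c/2\rfloor,\lfloor R/14\rfloor),\qquad
W=\min\bigl(\lfloor(\kappa+2)/4\rfloor,\lfloor\sqrt{R/(14b)}\rfloor\bigr).
\]
Then $b=\Theta(c)$, $W\ge1$, and $Wb=\Omega(\min(ck,\sqrt{cn}))$. Assume for the sake of contradiction that $\alpha<(Wb+1)/2$.

Let $m=2W-1$, $\sigma_p=(p-1)W$, and $L=mWb+1$. We have $7L\le14W^2b\le R$ and $2m\le\kappa$. Choose distinct facilities $A_1,\dots,A_m,B_1,\dots,B_m$ in $G_0$.

Divide the agents $-L+1,\dots,-1$ into $mW$ \emph{left blocks} of $b$ consecutive agents, numbered from left to right. Blocks $\sigma_p+1,\dots,\sigma_p+W$ form \emph{left window $p$}. With $\tau_p=-L+1+(p-1)Wb$, this window consists of the agents $\tau_p,\dots,\tau_{p+1}-1$, and $\tau_{m+1}=0$. The right blocks and windows are the mirror images of the left ones about $0$. Define the \emph{new type} of an agent to be
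\begin{align*}
\{B_1,\dots,B_m\}\cup\{A_{p+1},\dots,A_m\}&\quad\text{in left window $p$,}\\
\{A_1,\dots,A_m\}\cup\{B_{q+1},\dots,B_m\}&\quad\text{in right window $q$.}
\end{align*}
Let $\av(s,t)$ be the profile in which the first $s$ left blocks and the first $t$ right blocks have their new types, and all other agents have type $\Fac$.

Let $S_0$ be the set of all $2m$ chosen facilities, and for $t\ge1$ let $S_t$ be the new type of right block $t$. Thus $S_{t+1}\subseteq S_t$. Let $e_t=L-tb$, so that right block $t+1$ consists of the agents $x$ with $e_{t+1}\le x<e_t$. Define
\[
P_p(s,t):\qquad S_t\text{ avoids }(\tau_p,\,2e_t-\tau_p)\text{ at }\av(s,t).
\]
This interval lies in $(-L,3L)$ and contains $(\tau_p,0]$. Define $Q_q(s,t)$ symmetrically, exchanging left and right, the $A$'s and the $B$'s, and $s$ and $t$. We verify the conditions of Lemma~\ref{lem:cross}. By symmetry, it suffices to check (a), (b), and (d) for $P_p$.

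Claim: If $1\le j\le p\le m$, then at $\av(pW,t)$ the facility $A_j$ is built in $(\tau_j,\tau_{p+1})$, for every $t$.

Proof: The agents that are not haters of $A_j$ are exactly $\tau_j,\dots,\tau_{p+1}-1$. There are at least $Wb$ of them, so some point is at distance at least $(Wb+1)/2>\alpha$ from all haters. Every point outside $(\tau_j,\tau_{p+1})$ is within distance $1$ of a hater. The claim follows from Lemma~\ref{lem:local} with $\rho=1$.

Condition (a). For $p=1$ the profile is $\av^0$, and $S_0\subseteq G_0$. Let $p>1$. By the claim, $A_1,\dots,A_{p-1}$ are built in $(-L,\tau_p)$ at $\av(\sigma_p,0)$. To handle the other facilities of $S_0$, pass from $\av^0$ to $\av(\sigma_p,0)$ by giving the agents $x=-L+1,\dots,\tau_p-1$ their new types, one at a time and in this order. The new types form a decreasing chain of subsets of $G_0$. The intervals $(2x-3L,3L)$, centered at $x$, form a decreasing chain in $(-R,R)$. By Lemma~\ref{lem:transfer} and induction, the new type of $x$ avoids its interval after the change. In particular, $\{B_1,\dots,B_m,A_p,\dots,A_m\}$ avoids $(-3L,3L)$ at $\av(\sigma_p,0)$. Hence $P_p(\sigma_p,0)$ is true.

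Condition (b). Assume $P_p(s,t)$. Give the agents $x$ of right block $t+1$ the type $S_{t+1}$, one at a time from right to left, and apply Lemma~\ref{lem:transfer} with $J_x=(\tau_p,2x-\tau_p)$. These intervals form a decreasing chain in $(\tau_p,2e_t-\tau_p)$, and the last agent is $e_{t+1}$. We obtain $P_p(s,t+1)$.

Condition (c). Assume $P_p(s,t)$ and $Q_q(s,t)$. The profiles $\av(s,t)$ and $\av(s+1,t+1)$ agree outside left block $s+1$ and right block $t+1$, which contain $2b\le c$ agents. Let $J_x=(\tau_p,2x-\tau_p)$ for $x$ in the right block, and $J_x=(2x+\tau_q,-\tau_q)$ for $x$ in the left block. By our two assumptions, the new type of each such $x$ avoids $J_x$ at $\av(s,t)$. By Lemma~\ref{lem:transfer}, the new type of some such $x$ avoids $J_x$ at $\av(s+1,t+1)$. If $x$ is in the right block, then $x\ge e_{t+1}$, and $P_p(s+1,t+1)$ follows. Otherwise $Q_q(s+1,t+1)$ follows in the same way.

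Condition (d). By the claim, $A_p$ is built in $(\tau_p,\tau_{p+1})$ at $\av(\sigma_p+W,t)$. Since $A_p\in S_t$, the statement $P_p(\sigma_p+W,t)$ is false.

This contradicts Lemma~\ref{lem:cross}. Hence $\alpha\ge(Wb+1)/2$.
\end{proof}

\subsection{Two facilities}\label{sec:two}

The preceding proof uses a separate facility for each window. One facility can serve all of the windows on its side if their lengths grow geometrically, because each newly vacated window is then so much better than the earlier ones that the facility has to move into it.

\begin{theorem}\label{thm:two}
Let $k\ge2$. Every $2$-WGSP $\alpha$-egalitarian mechanism for $n$ agents and $k$ facilities on a path or cycle has $\alpha=\Omega(\sqrt{\log n/\log\log n})$.
\end{theorem}
\begin{proof}
Let $\lambda=\lfloor\alpha\rfloor+1$, $W=\lambda^2-1$, $m=2W-1$, and $L=\sum_{p=0}^m\lambda^{p+1}$. We show that $R<7L$. Since $L\le2\lambda^{m+1}=2\lambda^{2\lambda^2-2}$, this gives $\lambda^2\log\lambda=\Omega(\log n)$, and the theorem follows. Assume for the sake of contradiction that $7L\le R$.

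Let $\tau_0=-L$ and $\tau_{p+1}=\tau_p+\lambda^{p+1}$, so that $\tau_{m+1}=0$. For $0\le p\le m$, window $p$ consists of the agents in the open interval $(\tau_p,\tau_{p+1})$. Form the \emph{left list} by listing the agents of windows $0,1,\dots,m$, window by window. Within each window $p\ge1$, list last the $W$ agents
\[
\tau_p+i\lambda^{p-1},\qquad i\in[W],
\]
and let $\sigma_p$ be the number of entries of the whole list that precede these $W$ agents. The \emph{right list} is the mirror image of the left list about $0$. In the profile $\av(s,t)$, the first $s$ agents of the left list have type $\{F_2\}$, the first $t$ agents of the right list have type $\{F_1\}$, and all other agents have type $\Fac$.

Let $p\in[m]$, let $\sigma_p\le s\le\sigma_p+W$, and let $t$ be arbitrary. Every agent other than the first $s$ of the left list is a hater of $F_1$. Since $\lambda>\alpha$, three applications of Lemma~\ref{lem:local} locate $F_1$ at $\av(s,t)$.
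\begin{enumerate}
\item[(i)] $F_1$ is built in $(-L,0)$. Indeed, every other point is within distance $1/2$ of a hater, and the midpoint of window $0$ is at distance $\lambda/2$ from the nearest hater.
\item[(ii)] If $s=\sigma_p$, then $F_1$ is built in $(-L,\tau_p)$. Indeed, every other point is within distance $\lambda^{p-1}/2$ of a hater, and the midpoint of window $p-1$ is at distance $\lambda^p/2$ from the nearest hater.
\item[(iii)] If $s=\sigma_p+W$, then $F_1$ is built in $(\tau_p,\tau_{p+1})$. Indeed, every other point is within distance $\lambda^p/2$ of a hater, and the midpoint of window $p$ is at distance $\lambda^{p+1}/2$ from the nearest hater.
\end{enumerate}
The mirror images of these statements hold for $F_2$.

Let $P_p(s,t)$ say that $F_1$ is built in $(-L,\tau_p]$ at $\av(s,t)$, and let $Q_q(s,t)$ say that $F_2$ is built in $[-\tau_q,L)$ at $\av(s,t)$. Conditions (a) and (d) of Lemma~\ref{lem:cross} follow from (ii) and (iii).

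By (i), for every agent $x$ of the right list, $P_p(s,t)$ is true if and only if $\{F_1\}$ avoids $J_x=(\tau_p,2x-\tau_p)$ at $\av(s,t)$. Likewise, for every agent $x$ of the left list, $Q_q(s,t)$ is true if and only if $\{F_2\}$ avoids $J_x=(2x+\tau_q,-\tau_q)$ at $\av(s,t)$. So Lemma~\ref{lem:transfer}, applied to the next agent of one list, gives condition (b). Applied to the pair formed by the next agents of both lists, it gives condition (c). This contradicts Lemma~\ref{lem:cross}.
\end{proof}

We now show that the linear lower bound for pairs does not extend to two facilities on a path. For the rest of this section the path is $[0,1]$, the agent locations are arbitrary, $k=2$, and $2\le c\le n$.

Let $d$ be the leftmost point of $[0,1]$ that maximizes the distance to the nearest agent. This distance is at least $1/(2n)$. Let $\delta=1/\sqrt{cn}$. Take the points of $[0,1]$ of the form $d+(4i+2)\delta$ with $i$ an integer, and group them from left to right into \emph{cells} of $c+1$ consecutive points, discarding an incomplete last group. The points in the cells are called \emph{sites}. The cells, and their sites, belong alternately to $F_1$ and $F_2$. None of these objects depends on the reports.

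An agent is \emph{at} a site if its distance to the site is less than $\delta$. Each agent is at no more than one site. A site of $F_j$ is \emph{free} if no agent at it reports disliking $F_j$. A cell is \emph{clean} if all of its sites are free. Let $Y_j$ be the set of free sites of $F_j$.

\begin{mechanism}\label{mech}
If there is no free site, build both facilities at $d$. Otherwise, let $p$ be the rightmost free site. Call the facility to which $p$ belongs the \emph{leader}, and build it at $p$. Let $F_j$ be the other facility. If $F_j$ has a clean cell, say that it is \emph{held}, and build it at $\min Y_j$. If not, say that it is \emph{released}, and build it at the point of $Y_j\cup\{d\}$ farthest from $p$.
\end{mechanism}

All of $Y_j$ lies to the left of $p$, so a released facility is built at $\min Y_j$ or at $d$. For any site $q$, the midpoint of $q$ and $d$ differs from $p$ by an odd multiple of $\delta$. Hence the farthest point is unique, and it is also the point of $Y_j\cup\{d\}$ farthest from any agent at $p$.

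\begin{theorem}\label{thm:upper}
For two facilities on a path and $2\le c\le n$, Mechanism~\ref{mech} is $c$-WGSP and $O(\sqrt{cn})$-egalitarian.
\end{theorem}
\begin{proof}
Suppose that every member of a non-empty coalition of at most $c$ agents gains from a joint report. Then every member has a non-empty type. Let $Y_j$ and $y_j$ (resp., $Y'_j$ and $y'_j$) be the free sites and the location of $F_j$ under the true (resp., false) reports.

Claim~1: $y'_j\in Y_j\cup\{d\}$ for both $j$.

Proof: Otherwise $y'_j\in Y'_j\setminus Y_j$, so some member at $y'_j$ truly dislikes $F_j$, and ends with welfare less than $\delta$. Under the true reports its welfare is at least $\delta$, because each facility is built at one of its free sites or at $d$, and every site is at distance at least $2\delta$ from $d$. This proves Claim~1.

If $Y_1\cup Y_2$ is empty, then Claim~1 shows that the solution does not change. So we may assume by symmetry that, under the true reports, $F_1$ is the leader and is built at $p$.

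Claim~2: $p\in Y'_1$.

Proof: Otherwise some member $x$ at $p$ falsely reports disliking $F_1$, and so has type $\{F_2\}$. If $F_2$ is released under the true reports, then $y_2$ is the point of $Y_2\cup\{d\}$ farthest from $x$, and by Claim~1 agent $x$ does not gain. Hence $F_2$ is held, with a clean cell $K$. Now $y_2$ is the point of $Y_2$ farthest from $x$, so $y'_2=d$.

Since $K$ has $c+1$ sites, one of them is in $Y'_2$. As $d$ is not a site, it follows that under the false reports $F_1$ is the leader and $F_2$ is released. In particular $K$ is no longer clean, so some member $z$ at a site of $K$ falsely reports disliking $F_2$, and has type $\{F_1\}$. The site $y'_1$ lies to the right of a site of $K$, and hence to the right of all of $K$. By Claim~1, $y'_1\le p$. Thus $z<y'_1\le y_1$, and $z$ does not gain. This proves Claim~2.

Under the false reports, the rightmost free site is at least $p$ by Claim~2 and at most $p$ by Claim~1. So $F_1$ remains the leader and does not move. Therefore every member dislikes $F_2$ and is farther from $y'_2$ than from $y_2$. In particular, $Y'_2\supseteq Y_2$. We consider three cases.

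Case~1: $F_2$ is held under the true reports. Then it is also held under the false reports, and $y'_2=\min Y'_2$. By Claim~1 this site is in $Y_2$, so $y'_2=y_2$, a contradiction.

Case~2: $F_2$ is released under both. The point of $Y'_2\cup\{d\}$ farthest from $p$ lies in the subset $Y_2\cup\{d\}$ by Claim~1. Again $y'_2=y_2$.

Case~3: $F_2$ is released under the true reports and held under the false ones. By Claim~1, $y'_2=\min Y'_2=\min Y_2$. Call this site $q$. Since $y_2\ne q$, we have $y_2=d$, and so $d<q$ or $d>2p-q$. Some cell of $F_2$ has become clean, so some member $z$ is at a site of $Y'_2\setminus Y_2$. This site lies strictly between $q$ and $p$, and so does $z$. Then $|z-d|>|z-q|$, a contradiction.

Hence the mechanism is $c$-WGSP. It remains to bound the ratio. If both facilities have a clean cell, then both are built at free sites. The minimum welfare is then at least $\delta$ and the optimum is at most $1$, so the ratio is at most $\sqrt{cn}$.

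Suppose instead that some $F_j$ has no clean cell, and let $D=16(c+1)\delta$. Every subinterval of $[0,1]$ of length $D$ contains at least $3c+4$ sites, and hence a whole cell of $F_j$. If $D\le1$, every point is therefore within distance $D+\delta$ of a hater of $F_j$, and the optimum is at most $D+\delta$. This bound is trivial if $D>1$. The mechanism always achieves minimum welfare at least $\min(\delta,1/(2n))=1/(2n)$. So the ratio is at most $2n(D+\delta)\le50\sqrt{cn}$.
\end{proof}

Together, Theorems~\ref{thm:halving} and~\ref{thm:upper} show that for two facilities on a path, the optimal ratio of a $c$-WGSP mechanism is linear in $n$ if and only if $c=\Omega(n)$.

\section{Concluding Remarks}

We have studied how much collusion it takes to make the dichotomous obnoxious facility location game hard for deterministic mechanisms. When the number of facilities is unrestricted, the optimal egalitarian ratio on a path or cycle jumps from $1$ to $\Theta(n)$ as the coalition size goes from one to two. The egalitarian mechanisms of Li et al.\ that ignore the reports are thus optimal up to a constant factor, even against pairs.

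Our linear bound for pairs uses exponentially many facilities, and we have not determined the optimal ratio against pairs for smaller $k$. When $k$ is at least $\sqrt n$ and polynomial in $n$, it lies between $\Omega(\sqrt n)$ and $O(n)$. For two facilities on a path, it lies between $\Omega(\sqrt{\log n/\log\log n})$ and $O(\sqrt n)$. It would be especially interesting to know whether some fixed number of facilities forces a polynomial ratio. We also leave open the corresponding questions for the square and for randomized mechanisms.

\begin{thebibliography}{99}

\bibitem{AD}
E.~Anastasiadis and A.~Deligkas.
Heterogeneous facility location games.
In \emph{Proceedings of AAMAS}, 2018.

\bibitem{BBM}
S.~Barber\`a, D.~Berga, and B.~Moreno.
Individual versus group strategy-proofness: When do they coincide?
\emph{Journal of Economic Theory}, 145, 2010.

\bibitem{CYZ}
Y.~Cheng, W.~Yu, and G.~Zhang.
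Strategy-proof approximation mechanisms for an obnoxious facility game on networks.
\emph{Theoretical Computer Science}, 497, 2013.

\bibitem{GA}
Y.~Gruszecki and E.~Anshelevich.
Strategic facility location with limited liars.
arXiv:2604.16829, 2026.

\bibitem{HLF}
X.~Han, W.~Liu, and Q.~Fang.
Truthful two-obnoxious-facility location games with optional preferences and minimum distance constraint.
arXiv:2508.08036, 2025.

\bibitem{KV}
P.~Kanellopoulos and A.~A. Voudouris.
Constrained truthful obnoxious two-facility location with optional preferences.
\emph{Algorithmica}, 88:42, 2026.

\bibitem{LPS}
F.~Li, C.~G. Plaxton, and V.~B. Sinha.
The obnoxious facility location game with dichotomous preferences.
arXiv:2109.05396, 2021. Extended version, May 2023.

\bibitem{PT}
A.~D. Procaccia and M.~Tennenholtz.
Approximate mechanism design without money.
In \emph{Proceedings of the 10th ACM Conference on Electronic Commerce}, 2009.

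\bibitem{SV}
P.~Serafino and C.~Ventre.
Heterogeneous facility location without money.
\emph{Theoretical Computer Science}, 636, 2016.

\bibitem{Serizawa}
S.~Serizawa.
Pairwise strategy-proofness and self-enforcing manipulation.
\emph{Social Choice and Welfare}, 26, 2006.

\bibitem{Spencer}
J.~Spencer.
Randomization, derandomization and antirandomization: Three games.
\emph{Theoretical Computer Science}, 131, 1994.

\end{thebibliography}

\end{document}
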